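# A linear-time lower bound with worst-case ratio 1/2 for the non-oriented two-dimensional bin packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $n$ rectangular items, which may be rotated by 90°, has to be packed into the smallest number $z$ of identical rectangular bins. For every fixed $\varepsilon\in(0,\frac14]$ we give a lower bound $L^*$, computable with $O(n)$ arithmetic operations, that satisfies $L^*\ge z/2$ and $z\le\max\{L^*+2,(\frac32+\varepsilon)L^*\}$ for bins of any shape. If the total item area is at most that of $1/\varepsilon$ bins, the error is at most two bins. It is at most one bin if, in addition, the bins have aspect ratio at most $1/\varepsilon$. Unless P = NP, no polynomial-time bound improves the ratio $\frac12$ or either of these two errors. An $O(n\log n)$ variant also dominates the bound $\max_q L(q)$ of Dell'Amico, Martello and Vigo. The results are theoretical: the constants hidden in the running times are very large.

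*Keywords:* Cutting and packing; Lower bound; Worst-case analysis

## 1. Introduction

An instance of the *non-oriented two-dimensional bin packing problem* consists of a set $J=\{1,\dots,n\}$ of rectangular items of sizes $w_j\times h_j$ and of a bin size $W\times H$. The items are to be packed orthogonally and without overlap, each of them possibly turned by 90°. The objective is to find the least number $z$ of bins that suffices. In the notation of Lodi et al. [17] this is problem 2BP|R|F, and 2BP|O|F is its oriented counterpart.

The continuous lower bound has absolute worst-case ratio $\frac14$ (Martello and Vigo [18]). The first bound designed for 2BP|R|F is due to Dell'Amico, Martello and Vigo [6], who cut the items into a pseudo-polynomial number of squares. It can be smaller than $z/2$ (see Section 5). Further bounds were given by Boschetti and Mingozzi [3] and by Clautiaux et al. [4], and the latter dominate that of [6] when the bins are square. We know of no worst-case guarantee better than $\frac14$ for any of these bounds.

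Lower bounds with a guarantee can also be read off approximation algorithms. Absolute factor 2 was obtained by Harren and van Stee [11] for square bins with rotation, and by Harren et al. [9] for the oriented problem. For the oriented problem with constant $z$, Jansen et al. [13] find a packing into $z+2$ bins. Asymptotic factors $\frac32+\varepsilon$ and $1.406$ are due to Jansen and Prädel [12] and to Bansal and Khan [2]. None of these algorithms is known to run in linear time. Moreover, those that allow rotation assume square bins, and scaling cannot remove this assumption. For arbitrary bins with rotation, Sharma [19] obtains asymptotic factor $1.692$ in polynomial time of high degree, and about $2.86$ in $O(n\log n)$ time.

We present a bound $L^*$ that, for fixed $\varepsilon\in(0,\frac14]$, takes $O(n)$ time and satisfies
$$z/2\le L^*\le z\le\max\{L^*+2,\ (\tfrac32+\varepsilon)L^*\}$$
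for all $W$ and $H$. When the total item area is at most $WH/\varepsilon$, we have $z\le L^*+2$, and $z\le L^*+1$ if the aspect ratio of the bins is also at most $1/\varepsilon$. To our knowledge, these guarantees are new for rectangular bins with rotation even in polynomial time, and they are new in linear time for square bins and for the oriented problem. In these last two cases the asymptotic factor of [2] remains better than ours, at a higher cost. The constant in our running time grows extremely fast with $1/\varepsilon$, and we make no claim of practical efficiency.

Section 2 introduces the relaxation and the resulting bound, and Section 3 analyzes its worst case. Section 4 strengthens the bound when its value is one. Section 5 gives the overall result, compares it with [6] and shows which of its parts are best possible.

As in [6], the data are positive integers with $W\ge H$, $W\ge w_j\ge h_j$ and $H\ge h_j$. Running times count arithmetic operations and comparisons. Until Section 5, widths are divided by $W$ and heights by $H$, so that a bin is a unit square. Item $j$ then has a *horizontal shape* $\frac{w_j}W\times\frac{h_j}H$ and, if $w_j\le H$, a second shape $\frac{h_j}W\times\frac{w_j}H$ of the same area. We write $a(S)$ for the total area of an item set $S$ and $z(S)$ for its optimal number of bins. A *region* is a rectangle with sides at most 1. A set *fits* into a family of regions if it can be packed into them with each item in one of its shapes.

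## 2. Lower bounds

The continuous lower bound is $LB_C=\lceil a(J)\rceil$. We use three standard facts.

- **(F1)** $z(S)\le4\lceil a(S)\rceil$ for every item set $S$ [18].
- **(F2)** Rectangles with total area $a$, widths at most $b$ and heights at most $h$ can be packed into a rectangle $b\times(2a/b+h)$ by the Next-Fit Decreasing Height algorithm [5]. The same holds with the axes exchanged.
- **(F3)** If this algorithm is applied to an $s\times s$ square and to rectangles with sides at most $\mu\le s$, it packs either all of them or an area of at least $(s-\mu)^2$. Indeed, each closed level is filled beyond width $s-\mu$ by rectangles at least as high as the next level.

Our relaxation reduces the number of distinct items to a constant. It rounds the large items down and merges the others into blocks of a common area.

**Definition 1.** Let $0<\lambda\le\frac12$ and $0<\alpha\le\lambda^2$, and let $G\subset[\lambda,1]$ be finite. A rectangle is *regular* if each of its sides either belongs to $G$ or is at most $\alpha$. A regular rectangle is *large* if both sides are in $G$, *flat* if only its width is, *upright* if only its height is, and *tiny* otherwise. The non-large regular rectangles form $2|G|+1$ *classes*, each with a *block* of area $\alpha$:

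- the flat rectangles of width $\ell\in G$, with block $\ell\times\alpha/\ell$;
- the upright rectangles of height $\ell\in G$, with block $\alpha/\ell\times\ell$;
- the tiny rectangles, with block $\sqrt\alpha\times\sqrt\alpha$.

The next lemma is a variant of the structural lemma of Bansal et al. [1]. We prove it in the form needed here. The rearrangement into layers follows Kenyon and Rémila [14].

**Lemma 2.** *Given integers $1/\lambda\ge2$ and $g\ge1$ and a rational $\theta\in(0,1]$, one can compute $\alpha\le\min\{\theta,\lambda^2\}$, with $1/\sqrt\alpha$ integer, such that the following holds whenever $|G|\le g$. Suppose that regular rectangles are packed into a region, and that those of class $c$ have total area $a_c$. Then there are integers $m_c\ge0$ with $\alpha m_c\ge a_c-\theta$ such that the region can hold the large rectangles together with $m_c$ blocks of every class $c$.*

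**Proof.** Call a quantity *bounded* if it has a computable upper bound that depends only on $\lambda$, $g$ and $\theta$. At most $\sigma=(g+1)^{1/\lambda}$ multisets of elements of $G$ have sum at most 1. Let $\Sigma$ be the set of their sums, including 0, and put
$$\rho=\frac{\theta}{8\sigma},\qquad\tau=\frac{\theta\rho\lambda}4 .$$
We require $\alpha\le\rho$ and fix $\alpha$ at the end. Let $b$ be the height of the region. Remove the tiny rectangles, and call the large and the upright ones *high*.

*Step 1: the high rectangles are moved to a bounded set of ordinates.* Remove every flat rectangle whose lower edge has its ordinate in $[s,s+\rho)$ for some $s\in\Sigma$. The removed area is at most $\sigma(\rho+\alpha)\le\theta/4$. Among the remaining rectangles, say that $i$ *precedes* $j$ if their projections on the horizontal axis overlap in positive length and $i$ is below $j$.

Multiply the heights of the flat rectangles by $1-\theta/4$, losing another area of at most $\theta/4$. Keep all abscissae and reposition the rectangles from the bottom upwards. The lower edge of $j$ is put at the largest new ordinate of the upper edge of a predecessor, or at 0 if there is no predecessor. If $j$ is high, the ordinates coming from flat predecessors are first rounded up to multiples of $\tau$. No overlap arises.

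We check that no rectangle $j$ ends above $b$. Following predecessors that attain the maximum gives a chain from the floor to $j$. Let $D$ be the total height of its high members. The original heights in the chain sum to at most $b$, so there is nothing to prove if it has no flat member. Otherwise, let $y$ be the original ordinate of the lower edge of a flat member. The high members below it have a total height $s\in\Sigma$ with $s\le y$. Since that flat member was not removed, $s\le y-\rho$. The high members above it have total height at most $b-y$, so $D\le b-\rho$. The chain involves at most $1/\lambda$ roundings, and therefore $j$ ends no higher than
$$D+(1-\tfrac\theta4)(b-D)+\frac\tau\lambda\le b-\frac{\theta\rho}4+\frac\tau\lambda=b .$$
By induction, every horizontal edge of a high rectangle now has an ordinate $k\tau+s$, with $k\ge0$ integer and $s\in\Sigma$.

*Step 2: the flat rectangles are merged.* Cut the region at all ordinates of this form, slicing flat rectangles where necessary. This gives a bounded number of slabs, and a high rectangle spans every slab that it enters. In a slab, the union of the horizontal projections of the flat pieces has at most $1/\lambda$ components. The part of the slab over a component is a box that contains only flat pieces.

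Cut each box into layers along all horizontal edges of its pieces. The widths in a layer form one of at most $\sigma$ multisets. Sort and left-justify the pieces of every layer, and make the layers with equal multisets consecutive. The pieces in the box now form at most $\sigma/\lambda$ solid rectangles with widths in $G$, which we call *piles*.

*Step 3: the upright rectangles are merged.* The number of large rectangles and piles is bounded. The vertical lines through their vertical edges divide the rest of the region into a bounded number of boxes. Slice the upright rectangles along these lines, so that each piece lies in one box. The rearrangement of Step 2, with the axes exchanged, turns the pieces into a bounded number of piles with heights in $G$.

*Step 4: the blocks are placed.* The piles of a flat or upright class $c$ have total area at least $a_c-\theta/2$. Each of them can be filled with blocks of class $c$ up to a waste of less than $\alpha$. The space outside the large rectangles and the piles has at least the area of the tiny rectangles, and it splits into a bounded number of rectangles. A grid of square blocks fills each of these up to a waste of $2\sqrt\alpha$. It remains to choose $\alpha$ so small that the total waste is at most $\theta/2$. □

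Fix $\delta>0$ with $1/\delta$ a multiple of 48. For $\lambda\le\delta$ with $1/\lambda$ a multiple of 48, define
$$\kappa=\delta\lambda^4,\qquad g=\frac{12}\kappa,\qquad\theta=\frac{\delta}{(2g+1)^2},\qquad\mu=\mu(\lambda)=\delta\alpha, \tag{1}$$
where $\alpha$ is given by Lemma 2. Let $\lambda_0=\delta$ and $\lambda_{i+1}=\mu(\lambda_i)$. Every $1/\lambda_i$ is then a multiple of 48.

The following procedure builds the relaxed instance $S^-$ of an item set $S$. Its rounding adapts the linear grouping of Fernandez de la Vega and Lueker [8]. All sides of all shapes are grouped together, so that no orientation has to be guessed.

**procedure** RELAX($S$):

1. Set $A:=\max\{1,\lceil a(S)\rceil\}$.
2. Choose $i\in\{0,\dots,4/\delta-1\}$ such that the items having a shape with a side in $[\lambda_{i+1},\lambda_i)$ have total area at most $\delta A$. Delete these items, set $\lambda:=\lambda_i$ and take the parameters (1).
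3. List all sides of length at least $\lambda$ of all shapes of the remaining items. The *weight* of an entry is the area of its item.
4. Take as *cut points* the multiples of $\delta\lambda^2/2$ in $[\lambda,1]$. For $k=1,\dots,4/\kappa$, add the least value $v$, if any, such that the entries not exceeding $v$ weigh at least $k\kappa A$.
5. Form one *group* for each cut point and one for each open interval between consecutive cut points. Replace every entry $e$ by the smallest entry $e^-$ of its group. Let $G$ be the set of the resulting values.
6. Put into $S^-$ the items whose shapes are large, with their rounded shapes.
7. The *type* of any other remaining item is the set of the classes of its rounded shapes. For each type $t$, whose items have total original area $a_t$, add to $S^-$
$$n_t=\max\left\{0,\left\lfloor\frac{(1-\delta)a_t-10\theta A}{\alpha}\right\rfloor\right\}$$
*block items*, whose shapes are the blocks of the classes in $t$.

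**end.**

The index in Step 2 exists because an item has at most four side lengths. There are at most $6/\kappa$ cut points, so $|G|\le g$, all rounded shapes are regular, and there are at most $(2g+1)^2$ types. A remaining item has area at least $\lambda^2$ if it has a large shape, and area less than $\mu<\lambda^2$ if it has a non-large one. Hence either all or none of its shapes are large.

The entries in an open interval between consecutive cut points weigh at most $\kappa A$. Together with the choice of the other cut points, this gives:

- **(R1)** $(1-\delta)e\le e^-\le e$.
- **(R2)** Every multiple of $\lambda^2/2$ that is at least $e^-$ is at least $e$.
- **(R3)** For every $s$, the entries with $e^-<s\le e$ weigh at most $\kappa A$.

**Theorem 3.** *If $S$ fits into a family of at most $4A$ regions, then so does $S^-$. In particular,*
$$L=\max\{LB_C,\ z(J^-)\} \tag{2}$$
*is a valid lower bound for* 2BP|R|F. *For fixed $\delta$ it can be computed in $O(n)$ time.*

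**Proof.** Take a packing of $S$, remove the deleted items and round the others. For a type $t$ and a class $c\in t$, let $a_{tc}$ be the original area of the items of type $t$ placed in a shape of class $c$. Apply Lemma 2 to every region. By (R1), the regions hold the large items and $m_c$ blocks of each class $c$, where
$$\alpha m_c\ge(1-\delta)\sum_ta_{tc}-4\theta A .$$
Put $m_{tc}=\max\{0,\lfloor((1-\delta)a_{tc}-4\theta A)/\alpha\rfloor\}$. Then $\sum_tm_{tc}\le m_c$, so $m_{tc}$ blocks of class $c$ can be reserved for type $t$. A type has at most two classes and $\alpha\le\theta A$, whence
$$\alpha\sum_{c\in t}m_{tc}\ge(1-\delta)a_t-8\theta A-2\alpha\ge(1-\delta)a_t-10\theta A .$$
There is thus room for all $n_t$ block items of type $t$. The validity of (2) follows, since $z\le4A$ by (F1).

RELAX consists of a constant number of scans and weighted selections, each taking $O(n)$ time. The instance $J^-$ has a constant number of distinct items, with multiplicities $O(n)$. All their shapes have area at least $\alpha$, so only a constant number of multisets can fit into a bin. Each candidate multiset is tested in constant time: enumerate the shapes and one of the four relative positions for every pair of items, and compute longest paths. Hence $z(J^-)$ is the value of a covering integer program of constant dimension, with integer data of magnitude $O(n)$. This program is solvable in time polynomial in $\log n$ [15]. □

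## 3. Worst-case performance

We now go back from a packing of the relaxed instance to a packing of the original one.

**Lemma 4.** *Give each block item of $S^-$ any one of its shapes. The items of $S$ other than those of Step 6 can be packed into these blocks with their original sizes, apart from a subset of area at most $18\delta A$.*

**Proof.** The number $N$ of blocks is at most $A/\alpha$, so $\mu N\le\delta A$. The items deleted in Step 2 have area at most $\delta A$.

Assign the items of each type $t$ to its $n_t$ blocks, moving to the next block when the assigned area would exceed $\alpha$. If some item is left over, every block has received more than $\alpha-\mu$. Since $a_t-\alpha n_t\le\delta a_t+11\theta A$, the unassigned area over all types is at most
$$\delta A+11(2g+1)^2\theta A+\mu N\le13\delta A .$$
Give each assigned item an original shape whose rounding is in the class of its block. By (F3), the items assigned to a square block of the tiny class can be packed into it, apart from an area of at most $2\mu$.

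Consider the blocks of the flat classes. The items assigned to a block of width $\ell$ have widths at least $\ell$, so their total height is at most the height $\alpha/\ell$ of the block. Let $d=\kappa A/\lambda$. By (R3), for every $s$ the total height of the assigned flat items of width at least $s$ exceeds that of the flat blocks of width at least $s$ by at most $d$.

Stack these items by non-increasing width from ordinate 0. Beside them, stack the flat blocks by non-increasing width from ordinate $d$. The first stack ends no higher than the second, and an item whose ordinates lie within those of a block is no wider than that block. Pack every such item into its block. Every other item lies below $d$ or is crossed by the line through the lower edge of a block. The lost area is thus at most $d$, plus $\mu$ for each flat block.

The upright classes are symmetric. Packing the assigned items therefore loses at most $2d+2\mu N\le4\delta A$, and the three losses sum to at most $18\delta A$. □

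**Corollary 5.** *If $\delta A\le1$ and $S^-$ fits into a family of regions, then so does $S$, apart from a subset of area at most $18\delta A$.*

**Proof.** An entry of a large item weighs at least $\lambda^2>\kappa A$. By (R3), the rounding leaves it unchanged. Now apply Lemma 4. □

For instances of large area we use the rounding theorem of Jansen and Prädel, in the following form. It concerns oriented rectangles only, so it applies once the shapes have been fixed.

**Theorem 6** (Jansen and Prädel [12]). *There is an absolute constant $c_0$ with the following property. Let $1/\lambda$ be a positive multiple of 48, and let a set of rectangles be packed into $m$ unit bins. Then the rectangles can be enlarged and repacked, without rotation, into at most $(\frac32+c_0\lambda)m+c_0$ unit bins, so that in each bin either all widths that are at least $\lambda$, or all heights that are at least $\lambda$, are multiples of $\lambda^2/2$.*

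Given $\varepsilon\in(0,\frac14]$, we set $\gamma=\min\{10^{-5},\varepsilon/4\}$ and choose $\delta$ so that
$$\left(c_0+76+\frac{18(c_0+4)}\gamma\right)\delta\le\varepsilon . \tag{3}$$
In particular, $18\delta A\le\gamma$ whenever $A\le1/\varepsilon$.

**Theorem 7.** *If $18\delta\,LB_C\le\gamma$, then $z\le L+2$, and $z\le L+1$ provided that $W/H\le1/\varepsilon$. If $18\delta\,LB_C>\gamma$, then $z\le(\frac32+\varepsilon)L$.*

**Proof.** Here $A=LB_C\le L$. Suppose first that $18\delta A\le\gamma$. By Corollary 5, $L$ bins hold all items except a set $Q$ with $a(Q)\le\gamma$. Give the items of $Q$ their horizontal shapes. The shorter side of each is at most $\sqrt\gamma$. Split $Q$ according to whether this side is the height or the width. Then (F2) shows that $Q$ fits into the two regions
$$1\times(2\gamma+\sqrt\gamma)\quad\text{and}\quad(2\gamma+\sqrt\gamma)\times1 , \tag{4}$$
and so $z\le L+2$. If $W/H\le1/\varepsilon$, every $j\in Q$ satisfies
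$$\left(\frac{h_j}H\right)^2\le\frac WH\cdot\frac{w_jh_j}{WH}\le\frac\gamma\varepsilon\le\frac14 .$$
By (F2), $Q$ then fits into one bin.

Suppose now that $18\delta A>\gamma$. Apply Theorem 6 to an optimal packing of $J^-$, and call the enlarged large rectangles *slots*. For every slot select a side that is a multiple of $\lambda^2/2$. Divide the slots, together with their items, into at most $4/\lambda^2$ families according to the direction and length of the selected side.

Consider a family whose slots have a common selected width; the other direction is symmetric. By (R2), this width is at least the original width of each item of the family. Let $d=\lfloor\kappa A/\lambda^2\rfloor$. By (R3), for every $s$ the number of items of the family with original height at least $s$ exceeds the number of its slots with height at least $s$ by at most $d$. Hence the $(i+d)$th highest item fits into the $i$th highest slot, for every $i$. Over all families, at most $4d/\lambda^2\le4\delta A$ large items remain, and each of them receives its own bin.

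By Lemma 4 and (F1), the other items need at most $72\delta A+4$ bins in addition to the blocks. Since $\lambda\le\delta$, we obtain
$$z\le\left(\tfrac32+(c_0+76)\delta\right)L+c_0+4 .$$
As $1<18\delta L/\gamma$, the claim follows from (3). □

## 4. The single bin case

Theorem 7 gives $z\le2L$ if $L\ge2$, and also if $W\le3H$. In this section we therefore assume that $L=1$ and $W>3H$. We show how to certify in linear time either $z\ge2$ or $z\le2$. Let
$$\beta=\tfrac1{120},\qquad\eta=12\beta=\tfrac1{10}.$$

**Lemma 8.** *If rectangles with sides at most $1-\eta$ are packed into a unit square, they can be repacked, without rotation, into the two regions $1\times(1-\beta)$ and $(1-\beta)\times1$.*

**Proof.** Let $T$ be the set of rectangles higher than $2\beta$ whose upper edge is above $1-\beta$. All of them span the band between the ordinates $1-2\beta$ and $1-\beta$, so their horizontal projections do not overlap. Define $B$ symmetrically at the bottom of the square. No height exceeds $1-\eta$, so $T\cap B=\emptyset$.

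Suppose that the total width of $T$ is at most $1-\beta$. The rectangles that end no higher than $1-\beta$ stay in the first region. Place $T$ in a row on the floor of the second region. The remaining rectangles have heights at most $2\beta$ and lie above $1-3\beta$, so their area is at most $3\beta$. By (F2) they fit above the row, because $6\beta/(1-\beta)+2\beta<\eta$. The same argument applies to $B$.

We may thus assume that both $T$ and $B$ have total width greater than $1-\beta$. Let $I_1=[0,6\beta]$ and $I_2=[1-6\beta,1]$. The projections of $T$ cover a length greater than $5\beta$ of each $I_i$. Let $t_i$ be the least number such that the rectangles of $T$ with height at most $t_i$ cover at least $2\beta$ of $I_i$. Those with height at least $t_i$ then cover more than $3\beta$ of $I_i$. Define $b_i$ in the same way for $B$.

Some rectangle of $T$ with height at least $t_i$ and some rectangle of $B$ with height at least $b_i$ must have overlapping projections. Hence $t_i+b_i\le1$ for $i=1,2$. It follows that $t_1+t_2\le1$ or $b_1+b_2\le1$, and by symmetry we assume the former.

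Let $T_i$ consist of the rectangles of $T$ that have height at most $t_i$ and cover a positive length of $I_i$. Each $T_i$ has total width at least $2\beta$. The two sets are disjoint, since no width exceeds $1-12\beta$. Starting at the left side of the second region, place $T_1$ in a row on the floor and $T_2$ in a row under the ceiling. Place the rest of $T$ to the right of both rows. This uses a width of at most $1-2\beta$.

Every other rectangle that enters the band between $1-2\beta$ and $1-\beta$ lies in a vertical strip over a gap left by the projections of $T$. These strips have total width less than $\beta$, so these rectangles also fit into the second region. Deleting the emptied band packs all remaining rectangles into the first region. □

Items of almost full width or height are handled by stacking them apart, an idea used by Harren and van Stee [10] for the oriented problem.

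**Definition 9.** Let $X(s)$ be the set of items all of whose shapes are wider than $1-s$, and $Y(s)$ the set of items all of whose shapes are higher than $1-s$. Write $X=X(\eta)$ and $Y=Y(\eta)$. For an item set $Q$, let $w(Q)$ and $h(Q)$ be the sums, over its items, of the least width and of the least height of a shape. Three *tests*, each consisting of an item set and two regions, are defined as follows.

| Test | Item set | Regions | Admissible if |
|---|---|---|---|
| 0 | $J$ | $1\times(1-\frac\beta2)$, $(1-\frac\beta2)\times1$ | always |
| 1 | $J\setminus X$ | $1\times(1-h(X))$, $2\eta\times1$ | $h(X)\le1$ and $w(Y(\frac\beta4)\setminus X)\le\eta$ |
| 2 | $J\setminus Y$ | $(1-w(Y))\times1$, $1\times2\eta$ | $w(Y)\le1$ and $h(X(\frac\beta4)\setminus Y)\le\eta$ |

**Lemma 10.** *Let $W>3H$.*

(a) *If $z=1$, then the item set of some admissible test fits into its regions.*

(b) *If the item set of some admissible test fits into its regions apart from a subset of area at most $\gamma$, then $z\le2$.*

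**Proof.** If an item has two shapes, both are narrower than $\frac13$, and the horizontal one is the lower. This has two consequences.

- **(P1)** If the horizontal shape of an item is wider (higher) than some $s\ge\frac13$, then so is every shape of the item.
- **(P2)** An item having a shape with both sides greater than $\frac13$ has no other shape.

Both properties are symmetric in the two axes, and we use nothing else about the shapes. Tests 1 and 2 can therefore be treated alike.

(a) In a packing into one bin, let $E$ be the set of items placed with width greater than $1-\eta$, and $F$ the set of those placed with height greater than $1-\eta$. Suppose that the heights in $E$ and the widths in $F$ each sum to at most $\beta/2$. Apply Lemma 8 to the other items, add a stack of $E$ to the first region, and add a row of $F$ to the second. This gives the packing for Test 0.

Otherwise we may assume that the heights in $E$ sum to more than $\beta/2$. Every item of $E$ covers the abscissae $[\eta,1-\eta]$, so the horizontal bands occupied by these items do not overlap. Since $X\subseteq E$, we get $h(X)\le1$. An item of $J\setminus X$ that enters the band of an item of $X$ lies to the left of $\eta$ or to the right of $1-\eta$. All such items thus fit into $2\eta\times1$. Deleting the bands of $X$ packs the others into $1\times(1-h(X))$.

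Finally, some horizontal line with ordinate in $(\frac\beta4,1-\frac\beta4)$ crosses the interior of an item $k\in E$. This line also crosses every item of $Y(\frac\beta4)$. If $k\in Y(\frac\beta4)$, then $k\in X$ by (P2). Hence $w(Y(\frac\beta4)\setminus X)\le\eta$, and Test 1 is admissible.

(b) For Test 0, the exceptional items fit into the two strips (4). These can be added to the two regions because $2\gamma+\sqrt\gamma<\beta/2$.

For Test 1, the first bin holds a stack of $X$ and the first region. The set $Q$ of the other items is disjoint from $X$ and has area at most $2\eta+\gamma$. By admissibility, $Q\cap Y(\frac\beta4)$ fits into a strip $\eta\times1$ of the second bin. Give the remaining items of $Q$ their horizontal shapes. By (P1), these have widths at most $1-\eta$ and heights at most $1-\frac\beta4$.

Those wider than $\frac13$ have, again by (P1), no shape that fits into $2\eta\times1$. They are therefore exceptional, and their total height is at most $3\gamma\le\frac\beta4$. Stack them in a rectangle $(1-\eta)\times\frac\beta4$. By (F2), all others fit into the remaining rectangle $(1-\eta)\times(1-\frac\beta4)$, since
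$$\frac{2(2\eta+\gamma)}{1-\beta/4}+\frac13<\frac34<1-\eta .\qquad\square$$

## 5. The overall bound

Say that a test with item set $S$ *succeeds* if it is admissible and $S^-$ fits into its two regions. Define
$$L^*=\begin{cases}2&\text{if $L=1$, $W>3H$ and no test succeeds,}\\ L&\text{otherwise.}\end{cases}$$

**Theorem 11.** *For every fixed $\varepsilon\in(0,\frac14]$, the value $L^*$ can be computed in $O(n)$ time, and every instance of* 2BP|R|F *satisfies:*

(a) $z/2\le L^*\le z$;

(b) $z\le\max\{L^*+2,\ (\frac32+\varepsilon)L^*\}$;

(c) $z\le L^*+2$ *if* $LB_C\le1/\varepsilon$.

*If $W/H\le1/\varepsilon$, then $L^*+2$ can be replaced by $L^*+1$ in* (b) *and* (c).

**Proof.** The tests are performed only if $L=1$. Their item sets then have $A=1$, so each $S^-$ has at most $1/\alpha$ items. Whether it fits is decided in constant time, by the enumeration used in Theorem 3. The total time is thus $O(n)$.

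Since $L^*\ge L$, statements (b) and (c) and the last assertion follow from Theorem 7 and (3). Theorems 3 and 7 also give (a), unless $L=1$ and $W>3H$. In this remaining case, if $z=1$, some test succeeds by Lemma 10(a) and Theorem 3. Hence $L^*\le z$. If some test succeeds, then $z\le2=2L^*$ by Corollary 5 and Lemma 10(b), because $18\delta\le\gamma$. If none succeeds, then $L^*=2$, while $z\le3$ by Theorem 7. □

**Corollary 12.** *For fixed $\varepsilon\in(0,\frac14]$, a lower bound satisfying* (a)–(c) *can be computed in $O(n)$ time for* 2BP|O|F.

**Proof.** Multiply $W$ and all item widths by $H+1$. The oriented optimum and $LB_C$ are unchanged, and no item can be rotated any more. □

We next compare with the bound $LB=\max_qL(q)$ of [6, Theorem 3 and Corollary 4], returning to unscaled sizes. As a numerical example, let $W=H=35$ and take 17 squares of side 12. A bin holds at most four of them, so $z=5$. No square is larger than $H/2$, and one finds $LB=LB_C=\lceil2448/1225\rceil=2<z/2$. Procedure RELAX leaves this instance unchanged, so $L^*=5$.

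We do not claim that $L^*\ge LB$ on every instance. Dominance can, however, be obtained at little cost through dual feasible functions, in the spirit of [4,7].

**Corollary 13.** *For fixed $\varepsilon\in(0,\frac14]$, a valid lower bound that is at least $\max\{L^*,LB\}$ can be computed in $O(n\log n)$ time.*

**Proof.** For $0\le q\le H/2$ and $C\in\{W,H\}$, let $u_C(x)$ equal $0$ for $x<q$, $x$ for $q\le x\le C-q$, and $C$ for $x>C-q$. This function is non-negative and superadditive on $[0,C]$, with $u_C(C)=C$. Let $l_1,\dots,l_m$ be the sides of the squares into which the items are cut in [6]. Collecting terms in formula (7) of that paper gives
$$L(q)=\max\left\{L_0,\ \left\lceil\frac1{WH}\sum_{i=1}^mu_W(l_i)\,u_H(l_i)\right\rceil\right\}. \tag{5}$$
Here $L_0$ is the value $|S_1|+\tilde L$ of [6, Lemma 2]. It does not depend on $q$, and it is obtained by sorting and greedily matching the squares larger than $H/2$. An item yields at most two distinct sides greater than $H/2$, and at most one square larger than $W/2$. By storing multiplicities, $L_0$ is thus computed in $O(n\log n)$ time.

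Let $\omega_j(q)$ be the minimum of $u_W(x)u_H(y)$ over the feasible orientations $x\times y$ of item $j$. Fekete and Schepers [7] showed that such products of dual feasible functions sum to at most $WH$ over the items packed in a bin. Hence $D(q)=\lceil\sum_j\omega_j(q)/(WH)\rceil$ is a valid bound. The squares arise from guillotine cuts, so superadditivity shows that $D(q)$ is at least the second term in (5).

Each $\omega_j$ is a step function of $q$ with $O(1)$ steps. A sweep therefore finds $\max_qD(q)$ in $O(n\log n)$ time. The required bound is $\max\{L^*,L_0,\max_qD(q)\}$. □

Finally, we show that the ratio in Theorem 11(a) and both versions of the error in Theorem 11(c) are best possible. No such claim is made for the factor $\frac32$ in (b).

**Proposition 14.** *Unless* P = NP, *no valid lower bound $B$ computable in polynomial time has any of the following properties:*

(i) *$B>z/2$ on all instances with $W=H$;*

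(ii) *$B=z$ on all instances with $W=H$ and $LB_C=1$;*

(iii) *$B\ge z-1$ on all instances with $LB_C\le4$.*

**Proof.** Either of (i) and (ii) would allow one to decide whether a set of squares fits into one square bin, which is NP-complete [16].

For (iii), take an instance of PARTITION, with positive integers $p_1,\dots,p_k\le P$ of sum $2P$. Let $H=P$ and $W=P(P+1)$. For each $i$, create an item $W\times p_i$ and an item $(P+1)p_i\times H$. Then $LB_C=4$, and no item can be rotated. An item of full width cannot share a bin with an item of full height. Each of the two families needs two bins if the partition exists, and three otherwise. Thus $z=4$ or $z=6$, and a bound with property (iii) would distinguish the two cases. □

## References

[1] N. Bansal, A. Caprara, K. Jansen, L. Prädel, M. Sviridenko, A structural lemma in 2-dimensional packing, and its implications on approximability, in: Proc. ISAAC 2009, Lecture Notes in Computer Science, Vol. 5878, Springer, 2009, pp. 77–86.

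[2] N. Bansal, A. Khan, Improved approximation algorithm for two-dimensional bin packing, in: Proc. SODA 2014, pp. 13–25.

[3] M.A. Boschetti, A. Mingozzi, The two-dimensional finite bin packing problem. Part II: New lower and upper bounds, 4OR 1 (2003) 135–147.

[4] F. Clautiaux, A. Jouglet, J. El Hayek, A new lower bound for the non-oriented two-dimensional bin-packing problem, Oper. Res. Lett. 35 (2007) 365–373.

[5] E.G. Coffman Jr., M.R. Garey, D.S. Johnson, R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms, SIAM J. Comput. 9 (1980) 808–826.

[6] M. Dell'Amico, S. Martello, D. Vigo, A lower bound for the non-oriented two-dimensional bin packing problem, Discrete Appl. Math. 118 (2002) 13–24.

[7] S.P. Fekete, J. Schepers, A general framework for bounds for higher-dimensional orthogonal packing problems, Math. Methods Oper. Res. 60 (2004) 311–329.

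[8] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981) 349–355.

[9] R. Harren, K. Jansen, L. Prädel, U.M. Schwarz, R. van Stee, Two for one: tight approximation of 2D bin packing, Internat. J. Found. Comput. Sci. 24 (2013) 1299–1327.

[10] R. Harren, R. van Stee, An absolute 2-approximation algorithm for two-dimensional bin packing, arXiv:0903.2265, 2009.

[11] R. Harren, R. van Stee, Absolute approximation ratios for packing rectangles into bins, J. Sched. 15 (2012) 63–75.

[12] K. Jansen, L. Prädel, New approximability results for two-dimensional bin packing, Algorithmica 74 (2016) 208–269.

[13] K. Jansen, L. Prädel, U.M. Schwarz, A 2-approximation for 2D bin packing, Bericht Nr. 0904, Institut für Informatik, Christian-Albrechts-Universität zu Kiel, 2009.

[14] C. Kenyon, E. Rémila, A near-optimal solution to a two-dimensional cutting stock problem, Math. Oper. Res. 25 (2000) 645–656.

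[15] H.W. Lenstra Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983) 538–548.

[16] J.Y.-T. Leung, T.W. Tam, C.S. Wong, G.H. Young, F.Y.L. Chin, Packing squares into a square, J. Parallel Distrib. Comput. 10 (1990) 271–275.

[17] A. Lodi, S. Martello, D. Vigo, Heuristic and metaheuristic approaches for a class of two-dimensional bin packing problems, INFORMS J. Comput. 11 (1999) 345–357.

[18] S. Martello, D. Vigo, Exact solution of the two-dimensional finite bin packing problem, Management Sci. 44 (1998) 388–399.

[19] E. Sharma, Harmonic algorithms for packing $d$-dimensional cuboids into bins, arXiv:2011.10963, 2020.
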